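# Worst-case factual recall in constrained linear memories: sharp thresholds and a universal factor e

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a linear associative memory is usually computed for one table of facts, fixed before the embeddings are drawn. We ask at what load the same Gaussian embeddings can serve all $p!$ tables, and how the answer depends on the constraints placed on the weights. We treat a broad class of architectures, convex or not, which includes two-layer linear networks of any proportional width. First, we find the sharp threshold for storing every table, and the exponential number of tables lost above it. Both are governed by the small-ball probabilities of a Gaussian seminorm. Second, we prove that the worst case never costs more than a factor $\mathrm e$ in capacity, whatever the architecture. This rests on a sharp small-ball inequality for seminorms. Third, we solve the two-layer case in closed form. Unconstrained weights pay the full factor $\mathrm e$, and the cost disappears as the hidden layer narrows.

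## 1 Introduction

A language model does not choose the facts it has to store. A simple model of this storage is the linear associative memory (Cabannes et al., 2024; Nichani et al., 2025). Given $p$ inputs $e_\mu$ and $p$ outputs $u_\rho$ in $\mathbb R^d$, it seeks a matrix $W$ for which the score $u_\rho^\top We_\mu$ is largest at the output assigned to $\mu$.

For Gaussian embeddings, the relevant load is $\alpha=p\log p/d^2$. Giorlandino, Goldt and Maillard (2026) found the threshold $\alpha_c(\kappa)$ for weights of rank $\kappa d$. They proved it in a decoupled model and proved achievability with shared outputs. The matching impossibility bounds are due to Barnfield et al. (2026) at full rank, where $\alpha_c=1/2$, and to Lee, Iman and Ahn (2026) for $\kappa<1$.

These works relabel the outputs so that the assignment is the identity. This is harmless when the facts are independent of the embeddings. It says nothing about facts chosen after the embeddings are frozen, or about whether a layer can be rewritten to hold any table. One might expect a bottleneck or a quantiser to make matters worse, because the memory then has fewer ways to respond to a hostile table.

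**Our main contribution** is to show that the opposite is true: relative to its own capacity, an unconstrained memory is the most vulnerable one. In detail:

1. **Sharp worst-case capacity.** For every architecture in the sense of Definition 1, we determine the load $\alpha_u$ up to which all tables are storable, and we count the unstorable tables above it (Theorem 1).
2. **A universal factor.** We prove $\alpha_c/\mathrm e\le\alpha_u<\alpha_c$ for all these architectures, with optimal constants (Theorem 2).
3. **A sharp small-ball inequality.** The Laplace transform of a squared 1-Lipschitz Gaussian seminorm is at most that of a chi-square variable with the same mean (Theorem 3).
4. **Two-layer networks.** We compute $\alpha_u(\kappa)$ explicitly and show that $\alpha_u/\alpha_c\to1$ as $\kappa\to0$ (Theorem 4).

### Further related work

**Storing every assignment.** A perceptron realises all labellings of $d$ generic points and most labellings of fewer than $2d$ (Cover, 1965). For associative memories, Guo et al. (2026) require retrieval under every permutation, with designed embeddings. They reach $\Omega(d^{3/2})$ associations with the Hebbian rule and prove an $O(d^2)$ bound for linear reads. With optimised weights, we obtain the order $d^2/\log d$ and its exact constant for Gaussian embeddings.

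**Weak and strong thresholds.** A ratio $\mathrm e$ also separates the weak and strong thresholds of Donoho and Tanner (2009) for randomly projected polytopes, when the projection lowers the dimension drastically. Their analysis rests on convex geometry. Our weight sets are typically non-convex, and the ratio then depends on the set.

**Small balls and spectra.** For a 1-Lipschitz norm $N$ with Gaussian median $M$, Latała and Oleszkiewicz (2005) proved $\mathbb P(N\le xM)\le\frac12(2x)^{M^2/4}$. Theorem 3 has the optimal exponent. Like their result, it relies on Cordero-Erausquin, Fradelizi and Maurey (2004), and we do not know whether it has appeared in this form. Grabsch, Majumdar and Texier (2017) studied sums over the top eigenvalues of random matrices by Coulomb-gas methods. They found densities with a logarithmic singularity, like the one in Appendix C.

## 2 A worst-case variant of associative memory

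**Tables.** Let $e_1,\dots,e_p,u_1,\dots,u_p$ be independent $\mathcal N(0,\mathrm{Id}_d)$ vectors, forming the columns of $E$ and $U$. A *table* is a permutation $f$ of $[p]$. A matrix $W$ *stores* $f$ if
$$u_{f(\mu)}^\top We_\mu>u_\rho^\top We_\mu\qquad\text{for all }\mu\text{ and all }\rho\ne f(\mu).$$
We let $d,p\to\infty$ with $p\log p/d^2\to\alpha\in(0,\infty)$, so that $p!=\exp((\alpha+o(1))d^2)$. "With high probability" means with probability tending to one.

**Architectures.** Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $W_{\le k}$ for the rank-$k$ truncated SVD of $W$, and $W_{>k}=W-W_{\le k}$. The nuclear norm is $\|\cdot\|_*$. Put
$$n=\lfloor d/(\log d)^3\rfloor.$$
A matrix $V$ is *flat* if $\|V\|_F=1$ and $\|V\|_{\rm op}\le(\log d)/\sqrt d$. A *patch* is a matrix supported on the top-left $n\times n$ block.

**Definition 1.** An *architecture* is a sequence of cones $\mathcal W\subset\mathbb R^{d\times d}$, each with a nonempty compact set $\mathcal T$ of flat matrices, its *core*, such that:

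- **(A1)** $\mathcal T$ is invariant under changing the sign of any row.
- **(A2)** $V+R\in\mathcal W$ for every $V\in\mathcal T$ and every patch $R$.
- **(A3)** For each $W\in\mathcal W$ with $\|W\|_F=1$, there are $V\in\mathcal T$ and $0\le y\le\|W_{>n}\|_F+o(1)$ with $\|W-yV\|_*=o(\sqrt d)$. The errors are uniform in $W$.

A table is *storable* if some $W\in\mathcal W$ stores it. We write $\mathsf B$ for the number of unstorable tables. Appendix C.1 verifies two kinds of examples.

- **Two-layer linear networks.** Here $\mathcal W$ consists of all matrices of rank at most $m\le d$, with $m/d\to\kappa\in(0,1]$. This is exactly the class of Giorlandino et al. (2026).
- **Any symmetric flat family, with a patch.** Every compact set $\mathcal T\neq\emptyset$ of flat matrices satisfying (A1) generates the architecture $\{yV+R:y\ge0,\ V\in\mathcal T,\ R\text{ a patch}\}$. For instance, $\mathcal T$ may consist of the flat matrices that are binary, sparse, or products of quantised factors. The patch frees a fraction at most $(\log d)^{-6}$ of the weights.

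**The small-ball rate.** Let $G$ be a $d\times d$ matrix of independent standard Gaussians, and define
$$N(G)=\max_{V\in\mathcal T}\langle G,V\rangle,\qquad I_d(s)=-\frac1{d^2}\log\mathbb P\big(N(G)\le sd\big)\quad(s>0).$$
Then $N$ is a seminorm bounded by $\|\cdot\|_F$. The functions $I_d$ are nonincreasing, convex by log-concavity, and locally uniformly bounded. They are therefore locally equicontinuous and converge along subsequences. We assume that $I_d\to I$.

By Gaussian concentration, $\mathbb EN(G)/d$ then converges to some $w$, with $I>0$ on $(0,w)$ and $I=0$ on $[w,\infty)$. We assume $w>0$.

## 3 Mechanistic insights into hard tables

This section outlines the argument. The proofs are in the appendices.

**What makes a table hard.** The target scores of $W$ sum to $\langle C_f,W\rangle$, where $C_f=\sum_\mu u_{f(\mu)}e_\mu^\top$ is the Hebbian matrix. For flat $W$, most targets must beat a competitor of size about $\sqrt{2\log p}$. Storage thus requires $N(C_f/\sqrt p)\gtrsim\sqrt{2\alpha}\,d$. Each $C_f/\sqrt p$ is nearly standard Gaussian, so about $p!\exp(-d^2I(\sqrt{2\alpha}))$ tables should fail this test.

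**Why this is the dominant obstruction.** A hostile table could also attack particular queries, or plant strong competitors against a given learning rule. We therefore fix no rule. We form a pool of candidate memories, each optimal for a fictitious Hebbian matrix that is barely long enough. By (A1), most candidates have well-behaved interference. A Prékopa–Leindler argument then shows that defeating *most* of the pool is as unlikely as defeating *all* of $\mathcal T$. The remaining errors are removed by a patch. This last step follows the reserve-and-repair idea of Barnfield et al. (2026), but our repair must work for all tables at once.

**Why constraints help.** To defeat a linear space of weights, a table only has to shrink the Hebbian matrix inside that space. A low-rank memory can move to other singular directions, so the table must also shrink directions that the memory would not have used.

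## 4 Sharp capacity thresholds in the worst case

### 4.1 General architectures

Set
$$\alpha_c=\frac{w^2}2,\qquad \Sigma(\alpha)=\alpha-I(\sqrt{2\alpha}).$$
The function $\Sigma$ is continuous and strictly increasing. It is negative near $0$ and positive at $\alpha_c$. Let $\alpha_u\in(0,\alpha_c)$ be its zero.

**Theorem 1 (Worst-case capacity and number of hard tables).** For every architecture:

1. If $\alpha<\alpha_u$, then with high probability every table is storable.
2. If $\alpha>\alpha_u$, then $d^{-2}\log\mathsf B\to\Sigma(\alpha)>0$ in probability.
3. A table fixed in advance is storable with probability tending to one if $\alpha<\alpha_c$, and tending to zero if $\alpha>\alpha_c$.

Part 3 identifies $\alpha_c$ as the usual capacity. For two-layer networks it is the known result recalled in the introduction.

### 4.2 The price of the worst case

**Theorem 2 (Universal factor).** For every architecture and every $\alpha\le\alpha_c$,
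$$\Sigma(\alpha)\le\alpha_c\log\frac{\mathrm e\,\alpha}{\alpha_c}.\tag{1}$$
In particular,
$$\frac{\alpha_c}{\mathrm e}\le\alpha_u<\alpha_c,$$
and neither constant can be improved.

Thus the capacity for a random table alone gives a guarantee for all tables. The reason is the following inequality.

**Theorem 3 (Sharp small-ball inequality).** Let $N$ be a seminorm on $\mathbb R^D$ with $N(x)\le|x|$. Let $g$ be standard Gaussian and put $k=\mathbb EN(g)^2$. For all $\theta\ge0$ and $t\in(0,1]$,
$$\mathbb E\,\mathrm e^{-\theta N(g)^2/2}\le(1+\theta)^{-k/2},\qquad \mathbb P\big(N(g)^2\le tk\big)\le\big(t\,\mathrm e^{1-t}\big)^{k/2}.$$
The first bound is an equality when $N$ is the length of an orthogonal projection.

### 4.3 Two-layer linear networks

For $\psi\in(0,\pi]$ and $\theta\ge0$, put $Z=1+\theta(\psi+\sin\psi)$ and
$$\kappa=\frac{\psi-\sin\psi+\theta\psi^2}{\pi Z},\qquad t=\frac{\psi-\sin\psi\cos\psi+\theta(\psi+\sin\psi)^2}{\pi Z^2}.\tag{2}$$
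At $\theta=0$, the number $t/2$ is the threshold $\alpha_c(\kappa)$ of Giorlandino et al. (2026).

**Theorem 4 (Rank-constrained worst-case capacity).** For weights of rank at most $m$, with $m/d\to\kappa\in(0,1]$, the limit $I$ exists. Every $t\in(0,2\alpha_c(\kappa)]$ arises from a solution $(\psi,\theta)$ of (2), and then
$$2I(\sqrt t)=\log Z-\pi\theta t-\frac{\theta(1+\cos\psi)(\psi-\pi\kappa)}Z.\tag{3}$$
Hence $2\alpha_u(\kappa)$ is the unique $t$ at which the right-hand side equals $t$. For $\kappa=1$, (1) is an equality. As $\kappa\to0$, $\alpha_u(\kappa)/\alpha_c(\kappa)\to1$.

The same method applies to entrywise constraints.

**Corollary 1 (Binary weights).** For the architecture generated by the flat matrices with entries $\pm1/d$, one has $\alpha_c=1/\pi$ and
$$\sqrt{2\alpha_u}=\max_{\theta\ge0}\Big(\sqrt{-2\log\mathbb P(|g|>\theta)}-\theta\Big),\qquad g\sim\mathcal N(0,1).$$

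Evaluating these formulas gives the following values.

| Weights | $\alpha_c$ | $\alpha_u$ | $\alpha_u/\alpha_c$ |
|---|---|---|---|
| unconstrained | 0.500 | 0.184 | 0.368 |
| rank $d/2$ | 0.447 | 0.170 | 0.380 |
| rank $d/4$ | 0.311 | 0.129 | 0.414 |
| rank $d/16$ | 0.105 | 0.0535 | 0.510 |
| flat binary, with a patch | 0.318 | 0.133 | 0.417 |

## 5 Outlook and open questions

Our proofs are not constructive. We do not know whether hard tables can be found in polynomial time at every load above $\alpha_u$, or whether gradient descent on a two-layer network stores every table below it.

The two-layer results hold for the full rank-constrained class. For binary or sparse weights we impose flatness and allow a patch, and it would be good to remove both. It is also natural to ask what replaces the factor $\mathrm e$ when (A1) fails, as it does for nonnegative weights.

## References

- N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu (2026). Sharp capacity thresholds in linear associative memory: from top-1 retrieval to tail-average learning. arXiv:2605.05189.
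- S. Bobkov, M. Ledoux (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10.
- V. Cabannes, E. Dohmatob, A. Bietti (2024). Scaling laws for associative memories. *ICLR*.
- D. Cordero-Erausquin (2002). Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161.
- D. Cordero-Erausquin, M. Fradelizi, B. Maurey (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214.
- T. Cover (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14.
- D. Donoho, J. Tanner (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.* 22.
- P. Eichelsbacher, M. Stolz (2008). Large deviations for random matrix ensembles in mesoscopic physics. *Markov Process. Related Fields* 14.
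- M. Fathi, E. Indrei, M. Ledoux (2016). Quantitative logarithmic Sobolev inequalities and stability estimates. *Discrete Contin. Dyn. Syst.* 36. arXiv:1410.6922.
- A. Frieze (1990). On the independence number of random graphs. *Discrete Math.* 81.
- A. Giorlandino, S. Goldt, A. Maillard (2026). Factual recall in linear associative memories: sharp asymptotics and mechanistic insights. arXiv:2605.10795.
- A. Grabsch, S. Majumdar, C. Texier (2017). Truncated linear statistics associated with the top eigenvalues of random matrices. *J. Stat. Phys.* 167.
- L. Gross (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- H. Guo, S. Hardikar, S. Dennis, R. Patil, K. Shabahang (2026). Linear attention has superlinear capacity. arXiv:2612.03155.
- F. Hiai, D. Petz (2000). *The Semicircle Law, Free Random Variables and Entropy*. AMS.
- R. Latała, K. Oleszkiewicz (2005). Small ball probability estimates in terms of width. *Studia Math.* 169.
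- H. Lee, A. P. Iman, C. W. Ahn (2026). Above the critical load: maximizing factual recall in a saturated linear associative memory. arXiv:2612.00075.
- E. Nichani, J. D. Lee, A. Bietti (2025). Understanding factual recall in transformers via associative memories. *ICLR*.
- T. Royen (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48.

## A Proof of the worst-case threshold

### A.1 Setting and cited results

Put $\tau=\sqrt{2\log p}$, so that $d/\sqrt p=(1+o(1))\tau/\sqrt{2\alpha}$. Asymptotic estimates are asserted for large $d$. Standard Gaussian bounds show that the following event $\mathcal G_0$ has high probability:
$$\|EE^\top/p-\mathrm{Id}\|_{\rm op}\le d^{-1/3},\quad \|U\|_{\rm op}\le2\sqrt p,\quad |e_\mu|^2,|u_\mu|^2\le2d,\quad|\langle e_\mu,e_\rho\rangle|\le d^{2/3}\ \ (\mu\ne\rho).$$

The matrix $O=(EE^\top)^{-1/2}E$ has orthonormal rows. Call its columns $o_\mu$, and define the whitened Hebbian matrix
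$$G_f=\sum_\mu u_{f(\mu)}o_\mu^\top=C_f(EE^\top)^{-1/2}.$$
Given $E$, each $G_f$ is standard Gaussian and is a 1-Lipschitz function of $U$ in Frobenius norm.

Let $\gamma$ denote standard Gaussian measure and $H(\nu)$ the relative entropy of $\nu$ with respect to $\gamma$. For any set $A$, data processing gives
$$H(\nu)\ge\nu(A)\log(1/\gamma(A))-\log2.\tag{4}$$

Suppose that $d\nu\propto\mathrm e^{-F}d\gamma$ with $F$ even and convex. Then $\nu$ is centred. By the Bakry–Émery criterion, it satisfies the same Poincaré and Lipschitz concentration inequalities as $\gamma$. We use two refinements:
$$\operatorname{Var}_\nu h\le\tfrac12\mathbb E_\nu|\nabla h|^2\quad\text{for even, locally Lipschitz }h,\tag{5}$$
$$H(\nu)\le\tfrac14\mathbb E_\nu|\nabla F|^2.\tag{6}$$
The first is due to Cordero-Erausquin, Fradelizi and Maurey (2004). The second is Theorem 1 of Fathi, Indrei and Ledoux (2016), with Poincaré constant $1$. We also use Royen's (2014) inequality $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ for symmetric convex sets.

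Finally, call a matrix $\Delta\in\mathbb R^{p\times p}$ *small* if
$$\|\Delta\|_{\rm op}\le d^{1/4}\quad\text{and}\quad\|\Delta\|_F\le d/(\log d)^5.$$
A matrix with entries bounded by $x$, and at most $k$ nonzero entries in each row and column, has operator norm at most $kx$.

**Organisation.** Section A.2 proves achievability and Section A.3 proves impossibility. They use Lemmas 3–6, which are proved independently in Section A.4.

### A.2 Achievability

The first lemma is a version of the above-tangent inequality for relative entropy (Cordero-Erausquin, 2002). We derive it from Prékopa–Leindler, in the manner of Bobkov and Ledoux (2000).

**Lemma 1 (Tangent bound).** Let $F\ge0$ be convex on $\mathbb R^D$, with gradient of at most linear growth. Let $d\nu\propto\mathrm e^{-F}d\gamma$. For every nonempty compact set $A$,
$$\log\gamma(A)\le-H(\nu)+\mathbb E_{X\sim\nu}\sup_{Y\in A}\langle\nabla F(X),Y-X\rangle.$$

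*Proof.* For $\delta\in(0,1)$, let
$$h_\delta(X)=\sup_{Y\in A}\frac{F(X+\delta(Y-X))-F(X)}\delta,\qquad z=\int\mathrm e^{-F}d\gamma.$$
The Prékopa–Leindler inequality for $\gamma$, followed by Jensen's inequality, gives
$$z\ge\Big(\int\mathrm e^{-(F+\delta h_\delta)/(1-\delta)}d\gamma\Big)^{1-\delta}\gamma(A)^\delta\ge z^{1-\delta}\,\mathrm e^{-\delta\mathbb E_\nu(F+h_\delta)}\,\gamma(A)^\delta.$$
Since $H(\nu)=-\mathbb E_\nu F-\log z$, this reads $\log\gamma(A)\le-H(\nu)+\mathbb E_\nu h_\delta$. Let $\delta\to0$. The function $F$ is differentiable almost everywhere and $|h_\delta(X)|\le C(1+|X|)^2$, so dominated convergence applies. ∎

**Proposition 1.** For every $s>\sqrt{2\alpha}$, there is a high-probability event $\mathcal G$ with
$$\mathbb E[\mathsf B\mathbf 1_{\mathcal G}]\le\exp\big(d^2(\alpha-I(s)+o(1))\big).$$

*Proof.* Choose $\varepsilon\in(0,1)$ such that $s_1=(1+3\varepsilon)\sqrt{2\alpha}$ satisfies $s_1+2\varepsilon\le s$. Choose $L>1$ with $(L-1)^2/2>I(s)$, and put $\ell=\lceil2/\varepsilon\rceil$.

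**1. A pool of candidates.** Let $d\nu\propto\mathrm e^{-\theta N}d\gamma$. If $\mathbb E_\gamma N\le(s_1+\varepsilon)d$, take $\theta=0$. Otherwise choose $\theta>0$ with $\mathbb E_\nu N=(s_1+\varepsilon)d$. This is possible because the mean is continuous in $\theta$ and tends to zero.

In both cases $\operatorname{Var}_\nu N\le1$, so $\nu(N\le sd)\to1$. By (4), $H(\nu)\ge d^2(I(s)-o(1))$.

For almost every $X$, the gradient $\nabla N(X)$ is the unique $V\in\mathcal T$ with $\langle X,V\rangle=N(X)$. Let $\lambda$ be its law under $\nu$. This law is deterministic, and by (A1) it is invariant under sign changes of rows.

For a Borel set $\mathcal K\subset\mathcal T$, put
$$A_{\mathcal K}=\{Y:\|Y\|_F\le Ld,\ \langle Y,V\rangle\le s_1d\ \text{ for all }V\in\mathcal K\}.$$
If $\lambda(\mathcal K)\ge1-\varepsilon/L$, then $\mathbb E_{V\sim\lambda}\sup_{Y\in A_{\mathcal K}}\langle V,Y\rangle\le(s_1+\varepsilon)d$. The last term in Lemma 1, with $F=\theta N$, is then nonpositive. Hence
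$$\lambda(\mathcal K)\ge1-\varepsilon/L\quad\Longrightarrow\quad\gamma(A_{\mathcal K})\le\mathrm e^{-H(\nu)}\le\mathrm e^{-d^2(I(s)-o(1))}.\tag{7}$$

**2. The good event.** A *signed average* of a family of vectors is $k^{-1/2}$ times a signed sum of $k$ distinct members, with $1\le k\le\ell$. Call $V\in\mathcal T$ *typical* if
$$\|Vb\|_\infty\le d^{-2/5}\quad\text{and}\quad|a\odot Vb|\le1+2d^{-1/5}$$
for all signed averages $a$ of the outputs and $b$ of the inputs. Here $\odot$ is the entrywise product.

Fix $V$. Each such pair $(a,b)$ consists of independent standard Gaussian vectors. Flatness and Gaussian concentration give $\|Vb\|_\infty\le d^{-2/5}$ and $|Vb|\le1+d^{-1/5}$, except with probability $\exp(-d^{1/6})$. Given $b$, the function $a\mapsto|a\odot Vb|$ is $\|Vb\|_\infty$-Lipschitz with mean at most $|Vb|$. There are polynomially many pairs, so $V$ is typical with probability $1-o(1)$, uniformly in $V$.

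Let $\mathcal G$ be the event that $\mathcal G_0$ holds, that the conclusions of Lemmas 3 and 4 hold, and that the typical matrices have $\lambda$-measure at least $1-\varepsilon/(2L)$. By Fubini's theorem and Markov's inequality, $\mathcal G$ has high probability. It is invariant under permutations of the outputs. Therefore
$$\mathbb E[\mathsf B\mathbf 1_{\mathcal G}]=p!\;\mathbb P(\mathcal G,\ \text{the identity is unstorable}).\tag{8}$$

**3. Separating the Hebbian matrix from the interference.** Put $G=UO^\top$ and $U_\perp=U-GO$. Then $G$ is standard Gaussian and independent of $(E,U_\perp)$.

The matrices of rank at most $n$ and Frobenius norm at most $Ld$ contain a Frobenius $1$-net $\mathcal N$ of size $\exp(O(nd\log d))=\mathrm e^{o(d^2)}$. If $\|G\|_F\le Ld$, then approximating $G_{\le n}$ gives some $\hat G\in\mathcal N$ with
$$\|G-\hat G\|_{\rm op}\le Ld/\sqrt n+1\le\sqrt d\,(\log d)^2.\tag{9}$$

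For each $\hat G\in\mathcal N$, let $\tilde u_\rho$ be the columns of $U_\perp+\hat GO$. For $V\in\mathcal T$, put $z_{\rho\mu}=\tilde u_\rho^\top Ve_\mu$. Define $\Delta_1$ by keeping the off-diagonal entries with $|z_{\rho\mu}|>(1+\varepsilon)\tau$ and the diagonal entries with $|z_{\mu\mu}|>\varepsilon\tau$, and setting the others to zero.

Let $\mathcal K$ be the set of $V\in\mathcal T$ for which $\Delta_1$ is small. It depends only on $(E,U_\perp,\hat G)$. In Steps 4 and 5 we assume $\mathcal G$, $\|G\|_F\le Ld$ and (9).

**4. Most candidates lie in $\mathcal K$.** We have $u_\rho-\tilde u_\rho=(G-\hat G)o_\rho$, a vector of length at most $(\log d)^3$. Thus, for typical $V$,
$$|\tilde a\odot Vb|^2\le1+\varepsilon$$
for all signed averages $\tilde a$ of the $\tilde u_\rho$ and $b$ of the inputs.

Replace $V$ by $DV$, where $D$ is a diagonal matrix of independent uniform signs. Hoeffding's inequality gives
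$$\mathbb P_D\big(|\tilde a^\top DVb|>x\tau\big)\le2p^{-x^2/(1+\varepsilon)}.$$
With probability $1-o(1)$ over $D$, the following three statements hold.

- All $|z_{\rho\mu}|$ are at most $3\tau$, by a union bound.
- $\Delta_1$ has at most $p^{1-\varepsilon^2/3}$ nonzero entries, because their expected number is at most $4p^{1-\varepsilon^2/2}$.
- No row or column of $\Delta_1$ has $\ell$ nonzero off-diagonal entries. Such entries would give a signed average of scores above $\sqrt\ell(1+\varepsilon)\tau$. The total probability of this is at most $4p(2p)^\ell p^{-\ell(1+\varepsilon)}=o(1)$.

These statements make $\Delta_1$ small. Since $\lambda$ is invariant under $D$, we obtain $\lambda(\mathcal K)\ge1-\varepsilon/L$.

**5. A candidate in $\mathcal K$ aligned with $G$ stores the table.** Suppose that $V\in\mathcal K$ and $\langle G,V\rangle>s_1d$. Then
$$u_\rho^\top Ve_\mu=z_{\rho\mu}+e_\rho^\top Me_\mu,\qquad M=(EE^\top)^{-1/2}(G-\hat G)^\top V.$$
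By (9) and flatness, $\|M\|_{\rm op}\le(\log d)^4/d$. Also $|\langle\hat G,V\rangle|\le\sqrt n\,Ld\,\|V\|_{\rm op}=o(d)$. Hence
$$\operatorname{tr}M=\frac{\langle G,V\rangle+o(d)}{\sqrt p}\ge(1+3\varepsilon-o(1))\tau.$$

By Lemma 4, $E^\top ME-(\operatorname{tr}M)\mathrm{Id}$ is entrywise within $1$ of a small matrix $\Delta_2$. Applying Lemma 3 twice gives a patch $R$ such that $U^\top RE$ is entrywise within $1$ of $-\Delta_1-\Delta_2$.

By (A2), $V+R\in\mathcal W$. Its target scores are at least $(1+2\varepsilon-o(1))\tau-2$, and its other scores are at most $(1+\varepsilon)\tau+2$. It therefore stores the identity.

**6. Conclusion.** Suppose that $\mathcal G$ holds and the identity is unstorable. Then either $\|G\|_F>Ld$, or some $\hat G\in\mathcal N$ satisfies both $\lambda(\mathcal K)\ge1-\varepsilon/L$ and $G\in A_{\mathcal K}$. For each $\hat G$, condition on $(E,U_\perp)$ and apply (7). The probability in (8) is at most
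$$\mathrm e^{-(L-1)^2d^2/2}+|\mathcal N|\,\mathrm e^{-d^2(I(s)-o(1))}.\qquad∎$$

### A.3 Impossibility

Define the symmetric convex set
$$K_s=\{G:N(G)\le sd,\ \|G\|_{\rm op}\le3\sqrt d\}.$$
By Royen's inequality, $\gamma(K_s)=\exp(-d^2(I(s)+o(1)))$. The next lemma sums the constraints over the queries, as in Giorlandino et al. (2026).

**Lemma 2 (Certificate).** For $0<s<\sqrt{2\alpha}$, there is $\eta>0$ such that, with high probability, every table with $\operatorname{dist}_F(G_f,K_s)\le\eta d$ is unstorable.

*Proof.* For such a table, $\|G_f\|_F=O(d)$. On $\mathcal G_0$, this gives $\|C_f/\sqrt p-G_f\|_F=o(d)$.

Suppose that $W\in\mathcal W$ stores $f$ and $\|W\|_F=1$. Put $x=\|W_{>n}\|_F$. By (A3), $\langle G,W\rangle\le(sx+o(1))d$ for all $G\in K_s$. Hence
$$\sum_\mu\max_\rho u_\rho^\top We_\mu=\langle C_f,W\rangle\le d\sqrt p\,(sx+\eta+o(1)).$$
For any fixed $\varepsilon>0$, Lemma 5 now yields
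$$sx+\eta+o(1)\ge\sqrt{2\alpha}\max\{x-\varepsilon,\tfrac18\}\ge s(x-\varepsilon)+\tfrac18(\sqrt{2\alpha}-s).$$
This is false when $\varepsilon$ and $\eta$ are small enough. ∎

**Proposition 2.** If $0<s<\sqrt{2\alpha}$ and $I(s)<\alpha$, then with high probability $\mathsf B\ge\frac12\,p!\,\gamma(K_s)$.

*Proof.* Write $K=K_s$ and $\mathsf Z=\#\{f:G_f\in K\}$.

**1. Correlations between tables.** Let $g$ be a permutation with $qp$ fixed points, and put
$$T_g=\frac1p\sum_\mu e_\mu e_{g(\mu)}^\top.$$
Its mean is $q\,\mathrm{Id}$. For $\|A\|_F=1$, the variable $\langle A,T_g\rangle$ is a quadratic form in $E$. The matrix of this form has Frobenius norm $p^{-1/2}$ and operator norm at most $1/p$. By Hanson–Wright, a deviation $x\ge1$ has probability at most $2\mathrm e^{-cpx}$.

Take a union bound over all $g$ and over a $\frac12$-net of at most $5^{d^2}$ matrices $A$. With high probability, $\|T_g-q\,\mathrm{Id}\|_F=O(\log p)$ for all $g$. Fix such an $E$, with $\|EE^\top/p-\mathrm{Id}\|_{\rm op}\le d^{-1/3}$. All probabilities below are conditional on it.

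Suppose that $f$ and $f'$ agree at $qp$ points, and let $g=f'^{-1}\circ f$. The pairs of corresponding rows of $G_f$ and $G_{f'}$ are independent, each with cross-covariance $Q=\sum_\mu o_\mu o_{g(\mu)}^\top$. The bound on $T_g$ gives $\sigma_{n+1}(Q)\le q+o(1)$, uniformly in $f,f'$.

**2. Pair probabilities.** Let $P$ and $P'$ project onto the top $n$ left and right singular vectors of $Q$. With fresh independent Gaussian matrices $X,X'$, put
$$Y=G_f(\mathrm{Id}-P)+XP,\qquad Y'=G_{f'}(\mathrm{Id}-P')+X'P'.$$
These are standard Gaussian, with cross-covariance of norm at most $\min\{1,q+o(1)\}$.

The event $\{\|XP\|_F\le1,\ \|X'P'\|_F\le1\}$ has probability $\exp(-O(nd\log d))=\mathrm e^{-o(d^2)}$. On it, $G_f\in K$ implies
$$\|Y\|_{\rm op}\le3\sqrt d+1,\qquad N(Y)\le sd+3\sqrt{nd}+1.$$
So $Y\in(1+\delta)K$ for some $\delta=o(1)$, and the same holds for $Y'$.

Apply Lemma 6 to $(1+\delta)K$. Since $\gamma((1+\delta)K)\le(1+\delta)^{d^2}\gamma(K)$ and $\gamma(K)\ge\mathrm e^{-O(d^2)}$, we get
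$$\mathbb P(G_f\in K,\ G_{f'}\in K)\le\mathrm e^{o(d^2)}\gamma(K)^{2-q}.$$

**3. Second moment and concentration.** At most $p!/k!$ permutations have exactly $k$ fixed points. Since $I(s)<\alpha$, we also have $\gamma(K)\ge1/p!\ge p^{-p}$. Therefore
$$\frac{\mathbb E\mathsf Z^2}{(\mathbb E\mathsf Z)^2}\le\mathrm e^{o(d^2)}\sum_{k=0}^p\frac{\gamma(K)^{-k/p}}{k!}\le\mathrm e^{o(d^2)+p}=\mathrm e^{o(d^2)}.$$
By Paley–Zygmund, the set $\mathcal A$ of matrices $U$ with $\mathsf Z\ge\frac12p!\gamma(K)$ has measure at least $\mathrm e^{-o(d^2)}$.

We boost this probability by concentration, as in Frieze (1990). With $\eta$ from Lemma 2,
$$\mathbb P(\operatorname{dist}_F(U,\mathcal A)\ge\eta d)\le\mathrm e^{-\eta^2d^2/4}/\gamma(\mathcal A)\to0.$$
Every $G_f$ is 1-Lipschitz in $U$. So, with high probability, at least $\frac12p!\gamma(K)$ tables have $G_f$ within $\eta d$ of $K$. Lemma 2 shows that they are unstorable. ∎

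**Proof of Theorem 1.** Take $s$ close to $\sqrt{2\alpha}$ and use the continuity of $I$. Proposition 1 and Markov's inequality give part 1 and the upper bound in part 2. Proposition 2 gives the lower bound.

If $\alpha<\alpha_c$, choose $s\in(\sqrt{2\alpha},w)$. Then $I(s)>0$, so Proposition 1 and (8) show that a fixed table is storable with high probability. If $\alpha>\alpha_c$, choose $s\in(w,\sqrt{2\alpha})$. A fixed table then has $G_f\in K_s$ with high probability, and Lemma 2 applies. ∎

### A.4 Technical lemmas

The first lemma is a matrix analogue of the Kashin–Garnaev–Gluskin bound for random subspaces. Its proof uses Maurey's sampling argument.

**Lemma 3 (Uniform repair).** With high probability, for every small $\Delta$ there is a patch $R$ with $|u_\rho^\top Re_\mu-\Delta_{\rho\mu}|\le\frac12$ for all $\rho,\mu$.

*Proof.* Let $U_1,E_1$ be the first $n$ rows of $U,E$. With high probability, all their columns have squared length at most $2n$.

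**1. A fixed matrix.** Fix $\Gamma\in\mathbb R^{p\times p}$ and $j\le p$. Put $a=\min(j,n)$ and $b=\max(j,n)$. We claim that, for an absolute constant $c>0$,
$$\mathbb P\big(\|U_1\Gamma E_1^\top\|_F^2<c\,n^2j\,\sigma_j(\Gamma)^2\big)\le3\mathrm e^{-cna}.\tag{10}$$
By rotation invariance, we may take $\Gamma=\operatorname{diag}(\sigma_1,\sigma_2,\dots)$. Let $Y$ consist of the first $j$ columns of $E_1$. Since $\|Y\|_F^2\le\|Y\|_*\|Y\|_{\rm op}$, Cauchy–Schwarz gives
$$\mathbb E\|Y\|_*\ge\frac{(\mathbb E\|Y\|_F)^2}{\mathbb E\|Y\|_{\rm op}}\ge\frac{a\sqrt b}4.$$
The nuclear norm is $\sqrt a$-Lipschitz. Hence $\|Y\|_*\ge a\sqrt b/8$ and $\|Y\|_F\le2\sqrt{ab}$, except with probability $2\mathrm e^{-ab/128}$. These two bounds force $h\ge a/1024$ singular values of $Y$ to be at least $\sqrt b/16$.

Now $\sigma_i(\Gamma E_1^\top)\ge\sigma_j(\Gamma)\sigma_i(Y)$. Given $E_1$, the variable $\|U_1\Gamma E_1^\top\|_F^2$ therefore dominates $\sigma_j(\Gamma)^2(b/256)\chi^2_{nh}$. The chi-square lower tail and the identity $ab=nj$ prove (10).

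**2. Matrices in the kernel.** Put $k_j=\lfloor cn\min(j,n)/(2\log(2p^2))\rfloor$. At most $(2p^2)^{k_j}$ matrices are averages of $k_j$ signed matrix units. By a union bound, with high probability none of them satisfies the inequality inside (10), for any $j$.

Suppose that $U_1\Gamma E_1^\top=0$ and $\sum|\Gamma_{\rho\mu}|=1$. Sample $k_j$ independent signed matrix units with mean $\Gamma$, and let $\Gamma'$ be their average. Then
$$\mathbb E\|\Gamma'-\Gamma\|_F^2\le1/k_j,\qquad\mathbb E\|U_1\Gamma'E_1^\top\|_F^2\le4n^2/k_j.$$
Some realisation satisfies both bounds up to a factor $2$. For it, $\sigma_j(\Gamma')$ and $\sigma_j(\Gamma-\Gamma')$ are both $O((jk_j)^{-1/2})$. By Weyl's inequality, so is $\sigma_{2j-1}(\Gamma)$. Consequently, for all $j$,
$$\sigma_j(\Gamma)\le C\sqrt{\log p}\,\Big(\frac1{j\sqrt n}+\frac1{n\sqrt j}\Big).$$

**3. Duality.** The entrywise distance from $\Delta$ to the subspace $\{U_1^\top RE_1:R\in\mathbb R^{n\times n}\}$ equals the maximum of $\langle\Delta,\Gamma\rangle$ over the matrices $\Gamma$ of Step 2. By von Neumann's inequality, it is at most
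$$\max_\Gamma\sum_j\sigma_j(\Delta)\sigma_j(\Gamma)\le C\Big(\frac{(\log p)^{3/2}}{\sqrt n}\|\Delta\|_{\rm op}+\frac{\log p}n\|\Delta\|_F\Big).$$
This is $o(1)$ for small $\Delta$. ∎

**Lemma 4 (Quadratic forms).** Put $\Lambda=(\log d)^4$. With high probability, for every $M$ with $\|M\|_{\rm op}\le\Lambda/d$, the matrix $E^\top ME-(\operatorname{tr}M)\mathrm{Id}$ is entrywise within $1$ of a small matrix.

*Proof.* On $\mathcal G_0$, all its entries are at most $3\Lambda$ in absolute value. Let $\Omega$ be the set of positions where they exceed $1$ in absolute value.

Suppose that column $\mu$ contains $k\le d^{1/4}$ off-diagonal positions of $\Omega$. With suitable signs,
$$k\le|Me_\mu|\,\Big|\sum\pm e_\rho\Big|\le\frac\Lambda d\sqrt{2d}\,\sqrt{3kd},$$
so $k\le6\Lambda^2$. The same holds for rows. Thus each row and column contains at most $7\Lambda^2$ positions of $\Omega$.

If $|\Omega|\ge d^{7/4}$, we can therefore choose $k=\lceil d^{3/2}\rceil$ positions $(\rho,\mu)\in\Omega$ with disjoint index sets $\{\rho,\mu\}$. Replace $M$ by a nearest point in an operator-norm $1/(6d)$-net of the ball, of size at most $(13\Lambda)^{d^2}$. The chosen entries still exceed $1/2$ in absolute value.

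For a fixed net point and fixed positions, these entries are independent. By Hanson–Wright, each exceeds $1/2$ with probability at most $2\mathrm e^{-cd/\Lambda^2}$. The union bound is
$$(13\Lambda)^{d^2}(2p^2)^k\mathrm e^{-ckd/\Lambda^2}\to0.$$
So $|\Omega|<d^{7/4}$ for all $M$. The restriction to $\Omega$ has operator norm at most $21\Lambda^3$ and Frobenius norm at most $3\Lambda d^{7/8}$, and is thus small. ∎

Lee, Iman and Ahn (2026) prove a bound of the next kind. We include a proof of the form used here.

**Lemma 5 (Competitor maxima).** Fix $\varepsilon>0$. With high probability, every $W$ with $\|W\|_F=1$ satisfies
$$S(W):=\sum_\mu\max_\rho u_\rho^\top We_\mu\ge p\tau\max\{\|W_{>n}\|_F-\varepsilon,\ \tfrac18\}.$$

*Proof.* **1. The constant bound.** For a fixed unit vector $x$,
$$\mathbb P\big(\max_\rho\langle u_\rho,x\rangle\le\tau/2\big)\le\exp(-p^{3/4-o(1)}).$$
A $1/d$-net of the sphere has at most $(3d)^d$ points. So, with high probability, $\max_\rho\langle u_\rho,x\rangle\ge\tau|x|/3$ for all $x$. In particular, all summands of $S$ are nonnegative.

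Lemma 8 of Giorlandino et al. (2026) states that, with high probability, $\sum_\mu|We_\mu|\ge p\|W\|_F/\sqrt{2\pi}$ for all $W$. Hence $S(W)\ge p\tau/8$.

**2. Nearly orthogonal queries.** We may assume $\varepsilon<1/4$. Fix $W$ with $y=\|W_{>n}\|_F\ge\varepsilon$. Put $x_\mu=W_{>n}e_\mu/y$ and $\delta=d^{-1/4}$. Recursively, call $\mu$ *regular* if $\big||x_\mu|^2-1\big|\le\delta$ and $|\langle x_\mu,x_{\mu'}\rangle|\le\delta$ for all regular $\mu'<\mu$.

We have $\|W_{>n}/y\|_{\rm op}^2\le1/(\varepsilon^2n)$. By Hanson–Wright and Gaussian tails, each index is irregular with probability at most $\exp(-d^{1/3})$, given the earlier inputs. So fewer than $\varepsilon p$ indices are irregular, except with probability $2^p\exp(-\varepsilon pd^{1/3})$.

Let $B$ contain at least $\varepsilon p/2$ regular indices, and let $u$ be an independent standard Gaussian vector. After normalisation, the variables $\langle u,x_\mu\rangle$ have correlations at most $2\delta$. Slepian's comparison with $\sqrt{1-2\delta}\,g_\mu+\sqrt{2\delta}\,g_0$ gives
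$$\mathbb P\Big(\max_{\mu\in B}\langle u,x_\mu\rangle\le(1-\varepsilon)\tau\Big)\le\mathrm e^{-1/(4\delta)}+\mathbb P\big(g_1\le(1-\varepsilon/4)\tau\big)^{\varepsilon p/2}\le\exp(-d^{\varepsilon/5}).\tag{11}$$

**3. Independence of the outputs.** Condition on $E$ and on the projections of the outputs onto the column space of $W_{\le n}$. This fixes $h_{\rho\mu}=u_\rho^\top W_{\le n}e_\mu$. It leaves the conditional law of the variables $\langle u_\rho,x_\mu\rangle$ given $E$ unchanged.

On $\mathcal G_0$, we have $\sum h_{\rho\mu}^2\le16p^2$. Whenever this bound holds, at least $p/2$ outputs $\rho$ satisfy $|h_{\rho\mu}|\le8/\sqrt\varepsilon$ for all but $\varepsilon p/2$ indices $\mu$.

Fix a set of at least $\varepsilon p$ regular indices, and apply (11) independently to each of those outputs. The probability that every $\mu$ in the set has
$$\max_\rho u_\rho^\top We_\mu\le y(1-\varepsilon)\tau-8/\sqrt\varepsilon$$
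is at most $\exp(-pd^{\varepsilon/5}/2)$. There are at most $2^p$ such sets. Outside these failures,
$$S(W)\ge(1-2\varepsilon)p\big(y(1-\varepsilon)\tau-8/\sqrt\varepsilon\big)\ge p\tau(y-4\varepsilon).$$
The bound $S(W)\ge p\tau(y-4\varepsilon)$ is trivial when $y<\varepsilon$.

**4. Uniformity.** The failure probabilities in Steps 2 and 3 allow a union bound over a $d^{-2}$-net of the unit Frobenius sphere, which has $\exp(O(p\log^2p))$ points. On $\mathcal G_0$, $S$ is $2pd$-Lipschitz, and $W\mapsto\|W_{>n}\|_F$ is 1-Lipschitz. This proves the claim with $5\varepsilon$ in place of $\varepsilon$. ∎

Ordinary hypercontractivity gives the exponent $2/(1+q)$ in the next lemma, which is too weak for Proposition 2. Symmetry and convexity improve it.

**Lemma 6 (Correlated copies).** Let $K$ be a symmetric convex body. Let $X,X'$ be jointly Gaussian with standard marginals and cross-covariance of norm at most $q\le1$. Then
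$$\mathbb P(X\in K,\ X'\in K)\le\gamma(K)^{2/(1+q^2)}\le\gamma(K)^{2-q}.$$

*Proof.* The cases $q=0$ and $q=1$ are immediate. Otherwise we run the argument of Gross (1975) with (6).

Let $h_t=P_t\mathbf 1_K$, where $P_t$ is the Ornstein–Uhlenbeck semigroup, and put $r=1+q^2\mathrm e^{4t}$. For $t>0$, $h_t$ is smooth, positive, even and log-concave. With $d\nu_t\propto h_t^rd\gamma$, Gross's identity reads
$$\frac d{dt}\log\|h_t\|_{L^r(\gamma)}=\frac{r-1}{r^2}\Big(4H(\nu_t)-\mathbb E_{\nu_t}|\nabla\log h_t^r|^2\Big).$$
By (6), this is nonpositive. At the time when $\mathrm e^{-2t}=q$, we have $r=2$, so $\|h_t\|_2^2\le\gamma(K)^{2/(1+q^2)}$.

Now write $X=\sqrt q\,Y+\sqrt{1-q}\,\xi$ and $X'=\sqrt q\,Y'+\sqrt{1-q}\,\xi'$. Here $Y,Y'$ are correlated standard Gaussian vectors, and $\xi,\xi'$ are independent noises. The probability equals $\mathbb E\,h_t(Y)h_t(Y')\le\|h_t\|_2^2$.

The second inequality follows from $(2-q)(1+q^2)=2-q(1-q)^2\le2$. ∎

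## B Proof of the universal factor

**Proof of Theorem 3.** Put $F=N^2/2$ and $Q=|x|^2/2$. Let $\nu$ have Lebesgue density proportional to $\mathrm e^{-Q-\theta F}$. Write $M(\theta)=\mathbb E_\nu F$ and $v=\operatorname{Var}_\nu F=-M'(\theta)$. By (5), the bilinear form
$$\mathcal B(h,h')=\tfrac12\mathbb E_\nu\langle\nabla h,\nabla h'\rangle-\operatorname{Cov}_\nu(h,h')$$
is positive semidefinite on even functions.

Let $h\in\{F,Q\}$. Both are homogeneous of degree two. By scaling, the mean of $h$ under the density proportional to $\mathrm e^{-c(Q+\theta F)}$ is $c^{-1}\mathbb E_\nu h$. Differentiating at $c=1$ gives
$$\operatorname{Cov}_\nu(h,Q+\theta F)=\mathbb E_\nu h.$$
Euler's identity gives $\langle\nabla Q,\nabla h\rangle=2h$. Hence $\mathcal B(Q,h)=\theta\operatorname{Cov}_\nu(h,F)$, that is,
$$\mathcal B(Q,F)=\theta v,\qquad\mathcal B(Q,Q)=\theta(M-\theta v).$$
Since $N$ is 1-Lipschitz, $|\nabla F|^2\le2F$, and so $\mathcal B(F,F)\le M-v$. Therefore
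$$0\le\mathcal B(Q-F,Q-F)\le(1+\theta)M-(1+\theta)^2v.$$

This says that $(1+\theta)M(\theta)$ is nondecreasing. Thus $M(\theta)\ge k/(2(1+\theta))$, and
$$-\log\mathbb E\,\mathrm e^{-\theta F(g)}=\int_0^\theta M(x)\,dx\ge\frac k2\log(1+\theta).$$
Markov's inequality with $1+\theta=1/t$ gives the tail bound. For a projection, $N(g)^2$ is $\chi^2_k$, which gives equality. ∎

**Proof of Theorem 2.** Since $\operatorname{Var}N(G)\le1$, we have $\mathbb EN(G)^2=(2\alpha_c+o(1))d^2$. Theorem 3, with $t\to\alpha/\alpha_c$, gives
$$I(\sqrt{2\alpha})\ge\alpha-\alpha_c-\alpha_c\log(\alpha/\alpha_c).$$
This is (1). Its right-hand side is negative for $\alpha<\alpha_c/\mathrm e$, so $\alpha_u\ge\alpha_c/\mathrm e$. The constants are optimal by the last two statements of Theorem 4. ∎

## C Computation of the rates

### C.1 The examples are architectures

**Rank constraint.** Let $\mathcal T$ be the flat matrices of rank at most $m-n$. Properties (A1) and (A2) are clear.

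For (A3), let $k=\lceil d/\log d\rceil\ge n$ and $y=\|W_{>k}\|_F$. Then $\|W_{\le k}\|_*\le\sqrt k$ and $\|W_{>k}\|_{\rm op}\le k^{-1/2}$. If $y\ge(\log d)^{-1/2}$, take $V=W_{>k}/y\in\mathcal T$. Otherwise $\|W\|_*=o(\sqrt d)$, and (A3) holds with coefficient zero.

**Generated architectures.** Only (A3) needs checking. If $W=yV+R$ has unit norm, then $W_{>n}$ differs from $yV$ by a matrix of rank at most $2n$. Thus
$$\|W_{>n}\|_F\ge y\|V_{>2n}\|_F\ge y\sqrt{1-2/\log d}.$$
It follows that $y\le\|W_{>n}\|_F+o(1)$ and $\|R\|_*\le3\sqrt n$.

### C.2 A verification lemma

**Lemma 7.** Let $F=F_d\ge0$ be even and convex, with $\|\nabla F(X)\|_F\le C(d+\|X\|_F)$. Let $d\nu\propto\mathrm e^{-F}d\gamma$, and suppose that $H(\nu)/d^2\to h$. Suppose also that there are constants $s>0$ and $\beta\ge0$, and a choice $V=V(X)\in\mathcal T$, such that, in $\nu$-probability,
$$\|\nabla F(X)/d-\beta V\|_F\to0,\qquad\langle X,V\rangle/d\to s,\qquad N(X)/d\to s.$$
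Then $I_d(s)\to h$.

*Proof.* By (4), $\limsup I_d(s+\varepsilon)\le h$ for every $\varepsilon>0$. Equicontinuity gives $\limsup I_d(s)\le h$.

For the other direction, let $A=\{Y:N(Y)\le sd,\ \|Y\|_F\le Ld\}$. The hypotheses give
$$d^{-2}\sup_{Y\in A}\langle\nabla F(X),Y-X\rangle\le o(1)$$
in probability. These variables are uniformly integrable, because concentration gives $\mathbb E_\nu\|X\|_F^4=O(d^4)$. Lemma 1 yields $\gamma(A)\le\mathrm e^{-d^2(h-o(1))}$. Taking $L$ large shows that $\liminf I_d(s)\ge h$. ∎

**Proof of Corollary 1.** Take $F=\theta\sum|X_{ij}|$ and $V=\operatorname{sign}(X)/d$. Under $\nu$ the entries are independent and symmetric, so $V$ is flat with high probability. Lemma 7 applies with $s=\mathbb E_\nu|X_{11}|$, which ranges over $(0,\sqrt{2/\pi}]$ as $\theta$ varies.

Thus $w=\sqrt{2/\pi}$, and $I$ is the Cramér transform
$$I(s)=\max_{\theta\ge0}\Big(-\theta s-\frac{\theta^2}2-\log\mathbb P(|g|>\theta)\Big).$$
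So $I(s)\ge s^2/2$ exactly when $(s+\theta)^2\le-2\log\mathbb P(|g|>\theta)$ for some $\theta\ge0$. ∎

### C.3 Proof of Theorem 4

We use the standard log-gas theorem (Hiai and Petz, 2000, Chapter 5; Eichelsbacher and Stolz, 2008). Let $\Phi\ge x^2/2$ be even and continuous. Let $x_1,\dots,x_d>0$ have density proportional to
$$\prod_i\mathrm e^{-d\Phi(x_i)}\prod_{i<j}|x_i^2-x_j^2|.$$
Then the empirical measure of the points $\pm x_i$ converges in probability to the unique minimiser of
$$\mathcal E(\varrho)=\int\Phi\,d\varrho-\iint\log|x-y|\,d\varrho(x)\,d\varrho(y).$$
The normalising constant is $\exp(-d^2(\min\mathcal E+o(1)))$. A compactly supported probability measure of finite energy is the minimiser if $\Phi(x)-2\int\log|x-y|\,d\varrho(y)$ equals a constant $c_*$ on its support and is at least $c_*$ elsewhere.

**1. The tilted ensemble.** Fix $(\psi,\theta)$, and put $b=2/\sqrt Z$ and $a=b^2\cos^2(\psi/2)$. Take
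$$F(X)=\frac{\pi\theta}2\sum_i(\sigma_i(X)^2-ad)_+=\frac{\pi\theta}2\max_{0\preceq P\preceq\mathrm{Id}}\operatorname{tr}P(XX^\top-ad\,\mathrm{Id}).$$
This function is even and convex. Under $\nu$, the points $\sigma_i/\sqrt d$ form the log-gas with
$$\Phi(x)=\frac{x^2}2+\frac{\pi\theta}2(x^2-a)_+.$$

**2. Its equilibrium density.** Expand $\Phi'(b\cos\phi)=\sum_{k\ge1}v_k\cos k\phi$, and set $\varrho(b\cos\phi)=\frac1{2\pi}\sum_kv_k\sin k\phi$ for $0\le\phi\le\pi$.

The indicator of $\{b^2\cos^2\phi>a\}$ has Fourier series $\frac\psi\pi+\frac2\pi\sum_k\frac{\sin k\psi}k\cos2k\phi$. Summing the conjugate series gives $v_1=bZ$ and
$$\varrho(b\cos\phi)=\frac b{2\pi}\Big[(1+\theta\psi)\sin\phi+\theta\cos\phi\;\mathcal L(\phi)\Big],\qquad\mathcal L(\phi)=\log\Big|\frac{\sin(\phi+\psi/2)}{\sin(\phi-\psi/2)}\Big|.$$
This density is even and nonnegative, and its mass is $bv_1/4=1$.

With $x=b\cos\phi$ and $y=b\cos\phi'$, the Chebyshev identity reads
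$$\mathrm{p.v.}\!\int_{-b}^b\frac{\sin k\phi'}{x-y}\,dy=\pi\cos k\phi.$$
Summing in $L^2$ gives
$$2\,\mathrm{p.v.}\!\int\frac{\varrho(y)}{x-y}\,dy=\Phi'(x)\quad\text{for almost every }x\in(-b,b).\tag{12}$$
So $\Phi(x)-2\int\log|x-y|\,\varrho(y)\,dy$ is constant on $[-b,b]$. Its derivative is continuous at $b$, because $\varrho$ is Hölder there and vanishes. It is also convex on $[b,\infty)$. Hence $\varrho$ is the minimiser.

**3. Mass and energy above the cut.** On $(0,\psi/2)$, we have $\mathcal L'(\phi)=\sin\psi/(\cos^2\phi-\cos^2(\psi/2))$. Integration by parts gives
$$\int_0^{\psi/2}\cos\phi\sin\phi\,\mathcal L\,d\phi=\frac{\psi\sin\psi}4,\qquad\int_0^{\psi/2}\cos^3\phi\sin\phi\,\mathcal L\,d\phi=\frac{\sin\psi\,(2\psi+\sin\psi+\psi\cos\psi)}{16}.$$
Substituting, we find
$$\int_{x^2>a}\varrho=\kappa,\qquad\int_{x^2>a}x^2\varrho=t,$$
with $\kappa$ and $t$ as in (2).

**4. The entropy.** Multiplying (12) by $x\varrho(x)$ and integrating gives $\int x^2\varrho+\pi\theta t=1$. Hence $\int\Phi\varrho=\frac12(1-\pi\theta\kappa a)$.

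To find $c_*$, average against the arcsine law on $[-b,b]$. Under that law, the mean of $\log|x-y|$ is $\log(b/2)$ for every $y\in[-b,b]$. This gives
$$c_*=\log Z+1-\frac{\theta\psi(1+\cos\psi)}Z.$$
Moreover $\min\mathcal E=\frac12(c_*+\int\Phi\varrho)$, which equals $3/4$ when $\theta=0$.

Under $\nu$, linear functionals are centred and sub-Gaussian. A net argument gives $\|X\|_{\rm op}\le C\sqrt d$ with high probability. Together with uniform integrability, this shows that $\mathbb E_\nu F/d^2\to\frac{\pi\theta}2(t-\kappa a)$. Therefore
$$\frac{2H(\nu)}{d^2}\to2\min\mathcal E-\frac32-\pi\theta(t-\kappa a)=c_*-1-\pi\theta t+\frac{\pi\theta\kappa a}2.$$
Since $a=2(1+\cos\psi)/Z$, this is the right-hand side of (3).

**5. Verification.** Almost surely $\nabla F(X)=\pi\theta X_{\le m'}$, where $m'=\#\{i:\sigma_i^2>ad\}$. By Step 3, $m'/d\to\kappa$ and $\|X_{\le m'}\|_F/d\to\sqrt t$.

The operator-norm bound gives $\|X_{\le m'}-X_{\le m-n}\|_F=o(d)$. It also shows that $V=X_{\le m-n}/\|X_{\le m-n}\|_F$ is flat with high probability, in which case $V$ attains $N(X)$. Lemma 7 applies with $s=\sqrt t$ and proves (3). At $\theta=0$, the singular values follow the quarter-circle law, and we obtain $w^2=t=2\alpha_c(\kappa)$.

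**6. Range of the parameters.** For $\kappa=1$, take $\psi=\pi$. Then $t=1/(1+\pi\theta)$ covers $(0,1]$, and (3) becomes $2I(\sqrt t)=t-1-\log t$. This is equality in (1).

For $\kappa<1$, the first equation in (2) reads
$$\theta=\frac{\pi\kappa-\psi+\sin\psi}{\psi^2-\pi\kappa(\psi+\sin\psi)}.$$
The numerator is decreasing and vanishes at some $\psi_0\in(0,\pi)$. The denominator equals $\sin^2\psi_0>0$ there, and is negative near $0$. Decrease $\psi$ from $\psi_0$ to the first zero of the denominator. Then $\theta$ moves continuously from $0$ to $\infty$, and $t$ moves from $2\alpha_c(\kappa)$ to $0$. So every required $t$ occurs. For larger $t$, the limit $I(\sqrt t)$ is zero by monotonicity.

**7. Narrow hidden layers.** Fix $\zeta>0$, put $\theta=\zeta/(\psi+\sin\psi)$, and let $\psi\to0$. Then $\kappa\to0$ continuously, $t/\kappa\to4/(1+\zeta)$, and
$$2I(\sqrt t)\to\log(1+\zeta)-\frac{\zeta+\frac32\zeta^2}{(1+\zeta)^2}=\int_0^\zeta\frac{x^2}{(1+x)^3}\,dx>0.$$
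Thus $\Sigma(t/2)<0$ for all small $\kappa$, and so $\alpha_u(\kappa)>t/2$. The quarter-circle law is supported on $[0,2]$, so $\alpha_c(\kappa)\le2\kappa$. Hence $\liminf_{\kappa\to0}\alpha_u/\alpha_c\ge1/(1+\zeta)$. Letting $\zeta\to0$ completes the proof. ∎
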